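\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcounter{head}
\newcommand{\head}[1]{\par\vskip\baselineskip\noindent\refstepcounter{head}%
\textbf{\large\thehead. #1:~}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\cal E}}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ldim}{\underline{\dim}}
\newcommand{\udim}{\overline{\dim}}

\begin{document}

\begin{center}
\Large{\bf Products of Random Matrices and the\\ Fractal Geometry of Critical Random Warps}\\[3mm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\it
We study the random homeomorphisms of $\R^d$ generated by a stationary Gaussian velocity field which is white in time and has a log-correlated gradient. Under a non-degeneracy condition we prove that the lower local dimension of any fixed finite measure carried by the flow obeys, at almost every point, the equation $dD/d\tau=\Lambda(D)$. Here $\Lambda$ interpolates the partial sums of the Lyapunov exponents of an infinite product of random matrices. For matrices with independent standard entries, volume is mapped to a measure of dimension $d-1+\e^{-d\tau/2}$. For $d=1$, which includes Malliavin's canonic diffusion on the homeomorphisms of the circle, we also determine the multifractal spectrum, the dimension of the image of any fixed Borel set, and the optimal H\"older exponent.
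\end{abstract}

\head{Introduction}\label{sIntro}
When many small independent deformations of space are composed, the Jacobian of the resulting warp is a product of random matrices. Jackson, Lautrup, Johansen and Nielsen \cite{JLJN} considered the limit in law
\begin{align}\label{eProduct}
Y_\tau=\lim_{N\to\infty}\Bigl(1+\sqrt{\tfrac\tau N}X_N\Bigr)\cdots\Bigl(1+\sqrt{\tfrac\tau N}X_1\Bigr)~,
\end{align}
where the $X_n$ are independent copies of a real $d\times d$ matrix $X$ with independent standard entries. They computed its distribution for $d=2$ and proposed it as an uncommitted prior for warps, an idea developed in ref.\,\cite{Warps}. Smooth stochastic flows have Jacobians of this type \cite{BH,LJ}, but such a flow is committed to a smallest length, below which it is linear. The commitment disappears if every octave of small scales contributes equally to the velocity gradient.

One then obtains the Kraichnan flows at the critical point between smooth and rough transport. The best known example is Malliavin's canonic diffusion on the homeomorphisms of the circle \cite{Mal,AR,Fang}. Critical flows in higher dimensions were constructed in refs.\,\cite{FZ,Luo}. These works establish the homeomorphism property and give continuity estimates. More recently, Bagnara and Grotto \cite{BG} have shown for the incompressible flow that the mean-square Sobolev exponent of a passive scalar obeys an autonomous differential equation.

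Our aim is to determine the almost sure geometry of such warps. It turns out to be governed by the entire Lyapunov spectrum of the product \eqref{eProduct}.

Let $V(x,\tau)=\sum_nv_n(x)B_n(\tau)$ be a Gaussian vector field on $\R^d$, with independent Brownian motions $B_n$ and stationary covariance $\sum_nv_n(x)v_n(y)^\top=C(x-y)$. Periodic $C$ is allowed, and isotropy is not required. We assume throughout that there is a centered Gaussian matrix $X$, whose entries may be correlated, with the following properties.
\begin{itemize}
\item[(A)] $C$ has bounded continuous first derivatives. For small $z\ne0$ it is twice continuously differentiable, and
\begin{align}\label{eLog}
-\partial_k\partial_lC_{ij}(z)=\av{X_{ik}X_{jl}}\log\frac1{|z|}+O(1)~.
\end{align}
\item[(B)] $\av{(e'\cdot Xe)^2}>0$ for all orthogonal unit vectors $e,e'$. (This is void for $d=1$.)
\end{itemize}
The ensemble of ref.\,\cite{JLJN} corresponds to
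\begin{align}\label{eExample}
C_{ij}(z)=\delta_{ij}\int_0^1\e^{-|z|^2/4s}\,ds~.
\end{align}
The critical Kraichnan fields of any compressibility and Malliavin's field also satisfy (A) and (B). The It\^o equation
\begin{align}\label{eFlow}
d\phi_\tau(x)=V(\phi_\tau(x),d\tau)~,\qquad\phi_0(x)=x~,
\end{align}
defines a flow of homeomorphisms of $\R^d$. These facts are recalled in the Appendix.

Let $W$ be the matrix Brownian motion for which $W_1$ is distributed as $X$. The product \eqref{eProduct} is the solution of $dY=dW\,Y$, $Y_0=1$. Its singular values $\sigma_1\ge\dots\ge\sigma_d$ satisfy $T^{-1}\log\sigma_i(Y_T)\to\lambda_i$ almost surely and in $L^1$ \cite{FK}. Put
\begin{align}\label{eLambda}
\Lambda(q)=\lambda_1+\dots+\lambda_k+(q-k)\lambda_{k+1}\qquad(k\le q\le k+1)
\end{align}
for $k=0,\dots,d-1$. This function is concave and vanishes at $0$. It\^o's formula and the symmetry of \eqref{eLog} in $k,l$ give $\Lambda(d)=-\frac12\av{\tr X^2}=-\frac12\av{(\tr X)^2}\le0$. Hence
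\begin{align}\label{eODE}
\frac{\partial D_\tau(q)}{\partial\tau}=\Lambda\bigl(D_\tau(q)\bigr)~,\qquad D_0(q)=q~,
\end{align}
defines a flow on $[0,d]$.

The local dimensions $\ldim(\mu,x)$ and $\udim(\mu,x)$ of a measure $\mu$ are the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$. They lie in $[0,d]$ for $\mu$-almost every $x$. If both equal $q$ almost everywhere, $\mu$ has exact dimension $q$.

\begin{theorem}\label{tMain}
Assume (A) and (B). Fix $\tau>0$ and a finite Borel measure $\mu$ on $\R^d$, and let $\mu_\tau$ be its image under $\phi_\tau$. Almost surely, for $\mu$-almost every $x$,
\begin{align}\label{eMain}
\ldim(\mu_\tau,\phi_\tau(x))=D_\tau\bigl(\ldim(\mu,x)\bigr)~,\qquad
\udim(\mu_\tau,\phi_\tau(x))\le D_\tau\bigl(\udim(\mu,x)\bigr)~.
\end{align}
In particular, if $\mu$ has exact dimension $q$, then $\mu_\tau$ has exact dimension $D_\tau(q)$.
\end{theorem}

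Thus Lebesgue measure becomes singular at once unless $\tr X=0$. For the ensemble of ref.\,\cite{JLJN} the exponents are $\lambda_i=d/2-i$ (see \cite{LJ,New}), and the image of volume has exact dimension
\begin{align}\label{eVolume}
D_\tau(d)=d-1+\e^{-d\tau/2}~.
\end{align}
For the same ensemble and $d=3$, arc length on a smooth curve is mapped to a measure of dimension $2-\e^{-\tau/2}$. For a planar incompressible flow with exponents $\pm\lambda$ the corresponding value is $2-\e^{-\lambda\tau}$.

If $\lambda_1>0$ and $q>0$, then $D_\tau(q)$ tends for $\tau\to\infty$ to the Kaplan--Yorke dimension $\max\{p:\Lambda(p)\ge0\}$ \cite{KY}. For smooth non-degenerate flows, Ledrappier and Young \cite{LY} proved that this is the dimension of the measure reached after infinite time. Equation \eqref{eODE} is a finite-time version of their formula. It has no counterpart for smooth flows, since diffeomorphisms preserve dimension.

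In one dimension we can describe the exceptional points as well. Let $\dim$ denote Hausdorff dimension, and let $E_\alpha$ be the set of $x$ at which $\log|\phi_\tau(y)-\phi_\tau(x)|/\log|y-x|\to\alpha$ as $y\to x$.

\begin{theorem}\label{tLine}
Let $d=1$ and assume (A) with $\av{X^2}=1$. Fix $\tau>0$, $\alpha>0$ and a non-empty Borel set $A\subset\R$ of dimension $\delta$. Put
\begin{align}\label{eRate}
a=\e^{\tau/2}~,\qquad f(\alpha)=\frac{(\sqrt a-\sqrt\alpha)^2}{a-1}~,\qquad h=\bigl(\sqrt a-\sqrt{a-1}\bigr)^2~.
\end{align}
The following statements hold almost surely.
\begin{itemize}
\item[(a)] If $f(\alpha)<\delta$, then $\dim(A\cap E_\alpha)=\delta-f(\alpha)$. If $f(\alpha)>\delta$, then $A\cap E_\alpha$ is empty.
\item[(b)] $\dim\phi_\tau(A)=\delta/(\delta+a(1-\delta))$.
\item[(c)] $\phi_\tau$ is locally H\"older continuous of every order below $h$. On no interval is it H\"older continuous of an order above $h$.
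\end{itemize}
\end{theorem}

Explicit H\"older exponents for Malliavin's flow go back to refs.\,\cite{Mal,AR}, and we claim no novelty for the first half of (c). The other assertions of the two theorems appear to be new. Part (b) is an analogue of the KPZ relation for multiplicative cascades \cite{BS}.

In section \ref{sFlow} we show that at scale $\e^{-u}$, and during a time $T/u$, the flow is close to the matrix $Y_T$. A fixed time consists of order $u$ such steps, and we never approximate their composition by a linear map. Section \ref{sAverages} contains the matrix average that controls a single step. Sections \ref{sLower} and \ref{sUpper} prove the two halves of Theorem \ref{tMain}, and sections \ref{sLine} and \ref{sExceptional} prove Theorem \ref{tLine}.

\head{The flow at small scales}\label{sFlow}
The letter $K$ denotes constants which may depend on fixed parameters but not on the scale. Square brackets denote quadratic covariations. The map $\phi_{s,t}=\phi_t\circ\phi_s^{-1}$ is independent of the field up to time $s$ and is distributed as $\phi_{t-s}$. We write
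\begin{align*}
Z_t(z)=\phi_t(x+z)-\phi_t(x)~.
\end{align*}
By stationarity the law of this random function does not depend on $x$.

\begin{lemma}\label{lCov}
There is $r_0\in(0,1)$ with the following property. If the points $x,x+z,y,y+z'$ have diameter $\rho\in(0,r_0]$, the covariance per unit time of $V(x+z)-V(x)$ and $V(y+z')-V(y)$ is
\begin{align*}
\av{Xz\,(Xz')^\top}\log(1/\rho)+O(|z|\,|z'|)~.
\end{align*}
\end{lemma}

\begin{proof}
We may take $z,z'\ne0$. Put $w=x-y+sz-tz'$. The covariance is a second difference of $C$ and equals $-\int_0^1\!\int_0^1z_kz'_l\,\partial_k\partial_lC(w)\,ds\,dt$, summed over $k,l$. On the unit square $\rho/2\le\max|w|\le\rho$. A real affine function with maximum modulus $1$ on the square has modulus below $\epsilon$ on a set of area $O(\epsilon)$. Apply this to the component of $w$ in the direction of its largest value. It gives $0\le\iint\log(\rho/|w|)\le K$, and \eqref{eLog} completes the proof.
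\end{proof}

Since $C$ is bounded, it follows that for all $z\ne0$
\begin{align}\label{eModulus}
\sum_n|v_n(x+z)-v_n(x)|^2\le K|z|^2\bigl(1+\bigl|\log|z|\bigr|\bigr)~.
\end{align}

\begin{lemma}\label{lPair}
For every real $p$ there is $c>0$ such that, for $z\ne0$ and $t\le1/c$,
\begin{align*}
\av{|Z_t(z)|^p}\le|z|^p\exp\bigl(1+ct\bigl|\log|z|\bigr|\bigr)~.
\end{align*}
\end{lemma}

\begin{proof}
Let $L_s=\log|Z_s(z)|$ and $g(L)=\sqrt{1+L^2}$. By \eqref{eModulus}, the drift and the rate of quadratic variation of $L$ are at most $Kg(L)$ in modulus. Also $|g'|,|g''|\le1$. If $ct\le1$, the drift of $\exp(pL_s+c(t-s)g(L_s))$, divided by its value, is therefore at most $(K_p-c)g(L_s)$, with $K_p$ independent of $c$. For $c=K_p$ the process is a positive supermartingale, which gives the bound. A negative $p$ also shows that $Z_s$ does not reach zero.
\end{proof}

\begin{lemma}\label{lLinear}
Fix $T>0$. For each large $u$ there is a matrix $Y$ distributed as $Y_T$, defined on an extension of the probability space, such that
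\begin{align*}
|Z_{T/u}(z)-Yz|/|z|\to0\qquad(u\to\infty)
\end{align*}
in probability, uniformly over the $z$ with $\bigl|\log(1/|z|)-u\bigr|\le3\sqrt u$.
\end{lemma}

\begin{proof}
Define a matrix martingale $W^u$ through its columns,
\begin{align*}
W^u_te_k=\e^u\int_0^{t/u}\bigl(V(\phi_s(x)+\e^{-u}e_k,ds)-V(\phi_s(x),ds)\bigr)~.
\end{align*}
Its brackets are deterministic by stationarity, so it is a Brownian motion. By Lemma \ref{lCov} its covariance is $\Sigma_u=\Sigma+O(1/u)$, where $\Sigma$ is the covariance of $X$. After extending the space we may write $W^u=\Sigma_u^{1/2}\beta$ with a standard Brownian motion $\beta$ in $\R^{d\times d}$. Let $W=\Sigma^{1/2}\beta$, and solve $dY_t=dW_t\,Y_t$, $Y_0=1$.

Put $z_t=Z_{t/u}(z)/|z|$ and $U=\log(1/|Z_{t/u}(z)|)$, and stop when $|z_t|$ leaves $(1/R,R)$. By Lemma \ref{lCov}, the martingale $\int(dz_t-dW^u_t\,z_t)$ has total quadratic variation at the rate
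\begin{align*}
\frac{U-2\min(U,u)+u}u\av{|Xz_t|^2}_X+O\Bigl(\frac{|z_t|^2}u\Bigr)
=O\Bigl(R^2\,\frac{\sqrt u+\log R}u\Bigr)~.
\end{align*}
For fixed $R$ this tends to zero, and the same is true with $W$ in place of $W^u$. The inequalities of Doob and Gronwall show that $\sup_t|z_t-Y_tz_0|\to0$ in $L^2$, the supremum being taken up to the stopping time or $T$, whichever comes first. For large $R$, all singular values of $Y_t$ stay in $(2/R,R/2)$ during $[0,T]$ with probability close to one. The probability of stopping before $T$ is then also small. Let first $u$ and then $R$ tend to infinity.
\end{proof}

\head{Averages}\label{sAverages}
For $q\in[0,d]$ and $0<\theta\le1$ define
\begin{align}\label{eF}
F_T(q,\theta)=\sup_\nu\av{\Bigl(\int|Y_Te|^{-q}\,\nu(de)\Bigr)^\theta}~,
\end{align}
where $\nu$ runs over the probability measures on the unit sphere. For $\theta=1$ this is a two-point average, whose decay rate is in general too small. For independent standard entries that rate is $q(d-2-q)/2$, whereas $\Lambda(q)=q(d-1-q)/2$ at integer $q$. A small power $\theta$ recovers the correct rate.

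\begin{lemma}\label{lMatrix}
For every $\eta>0$ there are $\theta\in(0,1)$ and $T>0$ such that
\begin{align*}
F_T(q,\theta)\le\tfrac18\,\e^{-\theta T(\Lambda(q)-\eta)}\qquad\text{for all }q\in[0,d]~.
\end{align*}
\end{lemma}

\begin{proof}
We begin with a variant of an estimate of Falconer \cite{Fal}. For an invertible matrix $M$ put $\Phi_q(M)=\sigma_1\cdots\sigma_k\sigma_{k+1}^{q-k}$, where $k\le q\le k+1$. The set $\{|y|\le1,\ |My|\le\rho\}$ lies in a box with half-sides $\min(1,\rho/\sigma_i)$. The unit vectors with $|Me|\le\rho$ therefore have surface measure at most $K\rho^q/\Phi_q(M)$. Summing over dyadic $\rho$ between $\sigma_d$ and $2\sigma_1$ gives
\begin{align}\label{eFalconer}
\int|Me|^{-q}\,de\le K\,\frac{1+\log(\sigma_1/\sigma_d)}{\Phi_q(M)}~.
\end{align}

Next, the operators $g\mapsto\av{|Y_te|^{-q}g(Y_te/|Y_te|)}$ form a semigroup on the sphere. Its generator is a second order operator with smooth coefficients and principal symbol $\frac12\av{(e'\cdot Xe)^2}$, $e'\perp e$. It is elliptic by (B), so the kernel at $t=1$ is bounded. (For $d=1$ this is trivial.) The bound is uniform in $q$, because $r^{-q}\le1+r^{-d}$. Hence $\av{|MY_1e|^{-q}}\le K\int|Me'|^{-q}de'$ for every unit vector $e$.

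Write $Y_T=MY_1$, where $M$ is an independent copy of $Y_{T-1}$. Jensen's inequality for the average over $Y_1$, followed by \eqref{eFalconer}, gives
\begin{align*}
F_T(q,\theta)\le\av{\e^{\theta\xi}}~,\qquad
\xi=K+\log\Bigl(1+\log\frac{\sigma_1(M)}{\sigma_d(M)}\Bigr)-\log\Phi_q(M)~.
\end{align*}
As $T\to\infty$ we have $\av\xi/T\to-\Lambda(q)$ uniformly in $q$. Fix $T=T_1$ such that $\av\xi\le-T_1(\Lambda(q)-\eta/4)$ for all $q$. Since $M$ and $M^{-1}$ have all moments, $|\xi|$ is bounded by a variable which does not depend on $q$ and has all exponential moments. For a sufficiently small $\theta$ we thus have $F_{T_1}\le\e^{-\theta T_1(\Lambda(q)-\eta/2)}$ for all $q$.

Finally, $F_{T+T'}\le F_TF_{T'}$. Indeed,
\begin{align*}
\int|Y'Ye|^{-q}\,\nu(de)=\int|Ye|^{-q}\,\nu(de)\int|Y'e|^{-q}\,\nu'(de)
\end{align*}
for a probability measure $\nu'$ determined by $Y$ and $\nu$, and we may average first over $Y'$. A large multiple of $T_1$ therefore has the required property.
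\end{proof}

\head{The lower bound}\label{sLower}
We follow the potential of $\mu$ at a moving point, with an exponent that depends on time.

\begin{proposition}\label{pLower}
Fix $x\in\R^d$ and $\eta>0$. Let $q:[0,\tau]\to[0,d]$ be continuously differentiable, with $q'\le\Lambda(q)-\eta$ and $q(0)<\ldim(\mu,x)$. Then $\ldim(\mu_\tau,\phi_\tau(x))\ge q(\tau)$ almost surely.
\end{proposition}

\begin{proof}
Take $\theta$ and $T$ from Lemma \ref{lMatrix}. Divide the separations into shells, each with its own time step,
\begin{align*}
A_n=\{z:\ n^2\le\log(1/|z|)<(n+1)^2\}~,\qquad t_n=T/n^2~.
\end{align*}

\emph{One step.} We claim that there is $n_0$ such that, for $n\ge n_0$, $0\le s\le\tau-t_n$ and any finite measure $\nu$ on $A_n$,
\begin{align}\label{eStep}
\sum_{m\ge0}\av{\Bigl(\int_{Z(z)\in A_m}|Z(z)|^{-q(s+t_n)}\,\nu(dz)\Bigr)^\theta}
\le\Bigl(\int|z|^{-q(s)}\,\nu(dz)\Bigr)^\theta~,
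\end{align}
where $Z=Z_{t_n}$. Normalize $\nu$ so that $\hat\nu=|z|^{-q(s)}\nu$ is a probability measure. With $\rho=|Z(z)|/|z|$, the integrand with respect to $\hat\nu$ is
\begin{align*}
\xi(z)=\rho^{-q(s+t_n)}\,|z|^{q(s)-q(s+t_n)}\le\rho^{-q(s+t_n)}\,\e^{T(\Lambda(q(s))-\eta)+o(1)}~.
\end{align*}
Here $o(1)$ refers to $n\to\infty$ and is uniform in $s$, $z$ and $\nu$. By Lemma \ref{lPair}, each positive or negative moment of $\rho$ is bounded for large $n$. By Lemma \ref{lLinear} with $u=n^2$, it follows that $\rho^{-q(s+t_n)}-(|Yz|/|z|)^{-q(s)}$ is $o(1)$ in $L^1$. The matrix $Y$ is the same for all $z\in A_n$, so Lemma \ref{lMatrix} gives
\begin{align*}
\av{\Bigl(\int\xi\,d\hat\nu\Bigr)^\theta}\le\tfrac18+o(1)~.
\end{align*}
The three terms of \eqref{eStep} with $|m-n|\le1$ thus contribute at most $\frac38+o(1)$.

If $|m-n|\ge2$, then $Z(z)\in A_m$ forces $|\log\rho|\ge\max(m,n)$, which has probability at most $K\e^{-2\max(m,n)}$. By the inequalities of Schwarz and Jensen, the corresponding term is at most $K\e^{-\theta\max(m,n)}$. These terms sum to $o(1)$, and \eqref{eStep} follows.

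\emph{Iteration.} Consider the words $w=(n_1,\dots,n_k)$ with all $n_i\ge n_0$ for which the time $s_w=t_{n_1}+\dots+t_{n_{k-1}}$ is at most $\tau$. Call $w$ terminal if $s_w+t_{n_k}>\tau$. Let $G_w$ be the set of $y$ such that $\phi_s(y)-\phi_s(x)\in A_{n_i}$ at the time $s=s_{(n_1,\dots,n_i)}$, for each $i\le k$. Put
\begin{align*}
\Pi_w=\int_{G_w}|\phi_{s_w}(y)-\phi_{s_w}(x)|^{-q(s_w)}\,\mu(dy)~.
\end{align*}
The time $s_w$ is deterministic. Conditioning on the field up to that time and using \eqref{eStep}, we get $\sum_{m\ge n_0}\av{\Pi_{(w,m)}^\theta}\le\av{\Pi_w^\theta}$ for every non-terminal $w$. Induction on the length of the words and monotone convergence give
\begin{align}\label{eTree}
\sum_{w\ \rm terminal}\av{\Pi_w^\theta}\le\sum_{n\ge n_0}\Pi_{(n)}^\theta~.
\end{align}
The right side is finite, since $\Pi_{(n)}\le K\e^{q(0)(n+1)^2-q_1n^2}$ for any $q_1$ strictly between $q(0)$ and $\ldim(\mu,x)$.

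For a terminal word the remaining time is less than $t_{n_k}$. By Lemma \ref{lPair}, the integral of $|\phi_\tau(y)-\phi_\tau(x)|^{-q(\tau)}$ over $G_w$ then has conditional mean at most $K\Pi_w$. Let $G$ be the union of the terminal $G_w$. Subadditivity of $r^\theta$, Jensen's inequality and \eqref{eTree} show that almost surely
\begin{align}\label{ePotential}
\int_G|\phi_\tau(y)-\phi_\tau(x)|^{-q(\tau)}\,\mu(dy)<\infty~.
\end{align}

By continuity, all $y$ in some random neighborhood of $x$ satisfy $|\phi_s(y)-\phi_s(x)|\le\e^{-n_0^2}$ throughout $[0,\tau]$. For each such $y\ne x$ the separation is also bounded below. Its time steps are therefore bounded below, so it reaches a terminal word and $y\in G$. The point $x$ carries no mass, as $\ldim(\mu,x)>0$. Since $\phi_\tau$ is a homeomorphism, \eqref{ePotential} yields $\mu_\tau(B(\phi_\tau(x),r))=O(r^{q(\tau)})$ for $r\to0$.
\end{proof}

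Suppose that $q_0=\ldim(\mu,x)\in(0,d]$. For small $\eta$, the solution of $q'=\Lambda(q)-\eta$, $q(0)=q_0-\eta$, stays in $(0,d)$ up to time $\tau$, and $q(\tau)\to D_\tau(q_0)$ as $\eta\to0$. Hence $\ldim(\mu_\tau,\phi_\tau(x))\ge D_\tau(q_0)$ almost surely. This is trivial for $q_0=0$. By Fubini's theorem it holds almost surely for $\mu$-almost every $x$.

\head{The upper bound}\label{sUpper}
For real $b$ put $\Gamma(b)=\sum_i(\lambda_i-b)^+$. The functions $bq+\Gamma(b)$ with $b=\lambda_1,\dots,\lambda_d$ are the affine pieces of the concave function $\Lambda$. Consequently
\begin{align}\label{eDual}
\Lambda(q)=\min_{b\in\{\lambda_1,\dots,\lambda_d\}}\bigl(bq+\Gamma(b)\bigr)~.
\end{align}
We now observe the flow on a grid whose mesh changes at a rate set by $b$.

\begin{proposition}\label{pUpper}
Fix $b\in\R$. Almost surely, for $\mu$-almost every $x$,
\begin{align}\label{eUpper}
\ldim(\mu_\tau,\phi_\tau(x))\le\e^{b\tau}\Bigl(\ldim(\mu,x)+\Gamma(b)\int_0^\tau\e^{-bs}\,ds\Bigr)~,
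\end{align}
and the same holds with $\udim$ on both sides.
\end{proposition}

\begin{proof}
Fix $\eta>0$, and a large $T$ to be chosen below. For a large integer $u$ put $u_j=u-jbT$, $s_0=0$ and $s_{j+1}=s_j+T/u_j$. Let $m$ be the first index with $s_{m+1}>\tau$, and redefine $s_{m+1}=\tau$. Comparison of sums with integrals shows that all $u_j$ with $j\le m+1$ are of order $u$, and that
\begin{align}\label{eSchedule}
\frac{u_{m+1}}u\to\e^{-b\tau}~,\qquad\frac{mT}u\to\int_0^\tau\e^{-bs}\,ds\qquad(u\to\infty)~.
\end{align}

\emph{Covering numbers.} Take the closed ball of radius $\sqrt d\,\e^{-u_j}$ about $\phi_{s_j}(x)$. Let $N_j(x)$ be $3^d$ times the least number of balls of radius $\e^{-u_{j+1}}$ that cover its image under $\phi_{s_j,s_{j+1}}$. For fixed $x$ the variables $N_0,\dots,N_m$ are independent, by stationarity. Each is distributed as $3^d$ times the number of balls of radius $\e^{bT}$ needed to cover the range of
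\begin{align*}
\psi(y)=\e^{u_j}Z_{s_{j+1}-s_j}(\e^{-u_j}y)~,\qquad|y|\le\sqrt d~.
\end{align*}
Lemma \ref{lPair} gives $\av{|\psi(y)-\psi(y')|^p}\le K|y-y'|^{p-1}$ for large $u$. Take $p>2d+2$. By Kolmogorov's criterion, the H\"older constant $\Xi$ of $\psi$ of order $\frac12$ has a bounded $p$th moment. Since $N_j\le K(1+\Xi)^{2d}$, every moment of $\log N_j$ is bounded.

Let $j<m$. The H\"older bound and Lemma \ref{lLinear}, applied at finitely many points, show that $\sup_y|\psi(y)-Yy|\to0$ in probability. The ellipsoid $\{Yy:|y|\le\sqrt d\}$ can be covered by $K_d\prod_i\max(1,\sigma_i\e^{-bT})$ balls of radius $\e^{bT}/2$, where $K_d$ depends only on $d$. Hence, uniformly in $j<m$,
\begin{align*}
\av{\log N_j}\le\log(3^dK_d)+\sum_i\av{(\log\sigma_i(Y_T)-bT)^+}+o(1)~.
\end{align*}
Choose $T$ so that this is at most $T(\Gamma(b)+\eta/2)$ for large $u$. The centered sum of the $\log N_j$ has fourth moment $O(u^2)$. The inequality
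\begin{align}\label{eCount}
\sum_{j=0}^m\log N_j(x)\le mT(\Gamma(b)+\eta)
\end{align}
therefore fails with probability $O(u^{-2})$. By Borel--Cantelli and Fubini, almost surely $\mu$-almost every $x$ satisfies \eqref{eCount} for all large $u$.

\emph{Itineraries.} Fix a realization of the flow. At time $s_j$ divide space into half-open cubes of side $\e^{-u_j}$. The itinerary of $x$ is the list of cubes $Q_j\ni\phi_{s_j}(x)$, $0\le j\le m+1$. Let $P(x)$ be the set of points with the same itinerary. Let $n_j(Q_j)$ be the number of cubes of the next grid which meet $\phi_{s_j,s_{j+1}}(Q_j)$, so that $n_j(Q_j)\le N_j(x)$.

The sum of $\prod_jn_j(Q_j)^{-1}$ over the itineraries with a given $Q_0$ is at most one, as is seen by summing over the last cube first. Let $Q_0^*$ be the concentric cube of three times the side. The points that violate
\begin{align}\label{eMass}
\mu(P(x))\ge u^{-2}\,\mu(Q_0^*)\prod_{j=0}^mn_j(Q_j)^{-1}
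\end{align}
have total mass at most $u^{-2}\sum_{Q_0}\mu(Q_0^*)=3^du^{-2}\mu(\R^d)$. Thus $\mu$-almost every $x$ satisfies \eqref{eMass} for all large $u$.

Now $Q_0^*\supset B(x,\e^{-u})$ and $\phi_\tau(P(x))\subset B(\phi_\tau(x),r_u)$, where $r_u=2\sqrt d\,\e^{-u_{m+1}}$. Equations \eqref{eSchedule}--\eqref{eMass} give
\begin{align*}
-\log\mu_\tau\bigl(B(\phi_\tau(x),r_u)\bigr)\le-\log\mu\bigl(B(x,\e^{-u})\bigr)+u(\Gamma(b)+\eta)\int_0^\tau\e^{-bs}\,ds+o(u)~.
\end{align*}
Since $\log(1/r_u)=\e^{-b\tau}u+o(u)$, both local dimensions of $\mu_\tau$ can be computed along the radii $r_u$. Divide by $\log(1/r_u)$, take lower or upper limits, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tMain}]
Divide $[0,\tau]$ into steps of length $\epsilon$. Let $q_j\in[0,d]$ be the lower local dimension of $\mu_{j\epsilon}$ at $\phi_{j\epsilon}(x)$. Given the past, Proposition \ref{pUpper} applies to $\mu_{j\epsilon}$ and the next step of the flow. Using it for $b=\lambda_1,\dots,\lambda_d$ together with \eqref{eDual}, we find that almost surely, for $\mu$-almost every $x$,
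\begin{align*}
q_{j+1}\le q_j+\epsilon\Lambda(q_j)+K\epsilon^2~.
\end{align*}
For small $\epsilon$ the map $q\mapsto q+\epsilon\Lambda(q)$ is increasing and has Lipschitz constant at most $1+K\epsilon$. The excess $\kappa_j=(q_j-D_{j\epsilon}(q_0))^+$ therefore obeys $\kappa_{j+1}\le(1+K\epsilon)\kappa_j+K\epsilon^2$, and is $O(\epsilon)$ at time $\tau$. Letting $\epsilon\to0$ along a sequence gives $\ldim(\mu_\tau,\phi_\tau(x))\le D_\tau(q_0)$. The same argument applies to $\udim$. The reverse inequality for $\ldim$ was proved in section \ref{sLower}.
\end{proof}

\head{The case $d=1$}\label{sLine}
Now let $d=1$ and $\av{X^2}=1$. For an interval $I$, the length $\ell_I=|\phi_s(I)|$ is a positive martingale. Put
\begin{align*}
U_I=\log\Bigl(1+\frac1{\ell_I}\Bigr)~,\qquad N_I=\int\frac{d\ell_I}{\ell_I(1+\ell_I)}~.
\end{align*}
Let $H$ be the smallest interval containing $I$ and $I'$. Then
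\begin{align}\label{eBracket}
d[N_I,N_{I'}]=(U_H+O(1))\,ds\qquad\text{if $\ell_H\le r_0$ or $I\subset I'$}~.
\end{align}
For $\ell_H\le r_0$ this follows from Lemma \ref{lCov} and $\ell_HU_H\le1$. If $I\subset I'$ and $\ell_{I'}>r_0$, both sides are $O(1)\,ds$ because $C'$ is bounded. It\^o's formula gives in the same way
\begin{align}\label{eFeller}
dU_I=-dN_I+\bigl(\tfrac12U_I+O(1)\bigr)\,ds~.
\end{align}
All the error terms are bounded by deterministic constants. Apart from these errors, $U_I$ is Feller's branching diffusion.

For $q>-1/(a-1)$, the Riccati equation $q_s'=\frac12q_s(q_s-1)$ with final value $q_\tau=q$ has a bounded solution on $[0,\tau]$. Its initial value is
\begin{align}\label{eZeta}
\zeta(q)=\frac{aq}{1+(a-1)q}~.
\end{align}
Each $\alpha>0$ equals $\zeta'(q)$ for exactly one such $q$, namely the one with $1+(a-1)q=\sqrt{a/\alpha}$. For this $q$,
\begin{align}\label{eLegendre}
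\zeta(q)-q\alpha=f(\alpha)~.
\end{align}

For $I\subset J$, let $\E^q(I,J)$ be the value at time $\tau$ of the stochastic exponential of $\int q_s\,d(N_I-N_J)$. In formulas without differentials, $U_I$ and $\ell_I$ are from now on evaluated at time $\tau$ unless another time is indicated. The sign $\asymp$ means that the ratio of the two sides lies between positive deterministic constants.

\begin{lemma}\label{lExp}
For $I\subset J$ and $|J|\le1$ we have $\av{\E^q(I,J)}=1$ and
\begin{align}\label{eExp}
\E^q(I,J)\asymp\e^{-q(U_I-U_J)}\Bigl(\frac{|I|}{|J|}\Bigr)^{-\zeta(q)}~,\qquad\av{\e^{-qU_I}}\asymp|I|^{\zeta(q)}~,
\end{align}
locally uniformly in $q$.
\end{lemma}

\begin{proof}
Let $\Delta=U_I-U_J$ and $N=N_I-N_J$. Then $d[N]=(\Delta+O(1))\,ds$ by \eqref{eBracket}. Equation \eqref{eFeller} and the Riccati equation give
\begin{align*}
d(-q_s\Delta)=q_s\,dN-\tfrac12q_s^2\,d[N]+O(1)\,ds~.
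\end{align*}
Initially $\Delta=\log(|J|/|I|)+O(1)$, and the first relation follows.

To see that the mean is one, stop when $U_I$ reaches a level $L$ and change measure by the stopped exponential. Under the new measure the drift of $U_I$ is at most $K(1+U_I)$. By Gronwall's inequality, the new probability of stopping before $\tau$ is $O(1/L)$. No mass is therefore lost as $L\to\infty$. The same argument with $\Delta=U_I$ and $N=N_I$ gives the second relation.
\end{proof}

These moments give the upper bounds in Theorem \ref{tLine}. For $\gamma>\delta$, choose covers ${\cal C}_n$ of $A$ by intervals with $\sum_{I\in{\cal C}_n}|I|^\gamma\le2^{-n}$.

For (a), let $\zeta'(q)=\alpha$ and $0<\eta<\alpha$. Call $I$ marked if $|I|^{\alpha+\eta}\le\ell_I\le|I|^{\alpha-\eta}$. By \eqref{eLegendre}, \eqref{eExp} and Markov's inequality, this has probability at most $K|I|^{f(\alpha)-|q|\eta}$. Put $\beta=(\gamma-f(\alpha)+|q|\eta)^+$. The sum of $|I|^\beta$ over the marked intervals of all the covers has finite mean. Each point of $A\cap E_\alpha$ lies in a marked interval of ${\cal C}_n$ for all large $n$. Thus $A\cap E_\alpha$ has zero $\beta$-dimensional Hausdorff measure, and it is empty if $\beta=0$. Let $\gamma\to\delta$ and $\eta\to0$.

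For (b), take $q>0$ with $\gamma=\zeta(q)>\delta$. The sum of $(\ell_I/(1+\ell_I))^q$ over ${\cal C}_n$ has mean $O(2^{-n})$. Hence $\dim\phi_\tau(A)\le q$, and so
\begin{align}\label{eKPZ}
\dim\phi_\tau(A)\le\zeta^{-1}(\delta)=\frac\delta{\delta+a(1-\delta)}~.
\end{align}

For (c), note that $f$ decreases on $(0,a)$ and that $f(h)=1$. If $\alpha<h$, then $q>0$ and $\Pr(\ell_I\ge|I|^\alpha)\le K|I|^{f(\alpha)}$ with $f(\alpha)>1$. This is summable over the dyadic intervals in a bounded set. Every interval is covered by two dyadic intervals of comparable length, so $\phi_\tau$ is locally H\"older continuous of order $\alpha$.

\head{Exceptional points}\label{sExceptional}
It remains to construct points of $A\cap E_\alpha$ when $f(\alpha)<\delta$. We use the exponentials $\E^q$ as weights. The truncated second moment below follows the method used for multiplicative chaos \cite{Kah,Ber}. That method gives a positive probability. Here the weights are not products of independent factors, and a separate argument is needed to reach probability one.

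Fix $q$ with $\zeta'(q)=\alpha$, and fix $\beta>0$ and $\gamma$ with $f(\alpha)+\beta<\gamma<\delta$. We shall show that $\dim(A\cap E_\alpha)\ge\beta$ almost surely.

We use the following product rule. If two or three continuous local martingales have bounded mutual brackets on an event, then on that event the product of their stochastic exponentials is at most $K$ times the stochastic exponential of their sum. Its integral over the event is therefore at most $K$.

\emph{The weights.} By Frostman's lemma \cite{Mat}, there is a non-zero measure $\mu$ with compact support in $A$ such that $\mu(I)\le|I|^{\gamma'}$ for some $\gamma'>\gamma$ and all intervals $I$. For $m\ge2$, let $J_0$ maximize $\mu(J)/|J|^\gamma$ among the dyadic intervals of length at most $2^{-m}$. The maximum is attained since $\gamma'>\gamma$. The numbers $p_I=\mu(I)/\mu(J_0)$ then satisfy
\begin{align}\label{eFrostman}
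p_I\le(|I|/|J_0|)^\gamma\qquad\text{for all dyadic }I\subset J_0~.
\end{align}
Let $R$ be the interval concentric with $J_0$ of three times the length. Let $I$ run over the dyadic subintervals of $J_0$ of length $2^{-n}|J_0|$. Write $\E_I=\E^q(I,R)$, let $\Pr_I$ be the probability with density $\E_I$, and put
\begin{align*}
S_{m,n}=\sum_Ip_I\E_I~,\qquad\av{S_{m,n}}=1~.
\end{align*}
The constants below do not depend on $m$, $n$ or $I$.

\emph{Truncation.} By \eqref{eBracket}, $d[N_R,N_I-N_R]=O(1)\,ds$. By Girsanov's theorem, $U_R$ still has drift $\frac12U_R+O(1)$ under $\Pr_I$. The process $\log(1+U_R)$ then has bounded drift and a bounded rate of quadratic variation, and its initial value tends to infinity with $m$. Hence
\begin{align}\label{eSmall}
\sup_{s\le\tau}\ell_R(s)\to0\quad\text{in ${\textstyle\Pr_I}$-probability as $m\to\infty$}~,
\end{align}
uniformly in $n$ and $I$. Let $\Omega_0$ be the event that this supremum is at most $r_0$. Then $\Pr_I(\Omega_0^c)\le\epsilon_m$ with $\epsilon_m\to0$.

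For $0\le j\le n$, let $I_j^\pm$ be the intervals of length $2^{-j}|J_0|$ that contain $I$ and share its left or its right endpoint. They lie in $R$. Let $\Omega_I$ be the event that
\begin{align}\label{eGood}
|U_J-U_R-j\alpha\log2|\le M(1+j)^{3/4}\qquad\text{for $J=I_j^\pm$ and $0\le j\le n$}~,
\end{align}
where $M$ is a positive integer. For $J=I_j^\pm$, the martingales $N_I-N_J$ and $N_J-N_R$ have a mutual bracket of bounded rate, by \eqref{eBracket}. Lemma \ref{lExp} and the product rule give, for $|\kappa|$ at most a small constant $\kappa_0$,
\begin{align*}
\av{\E_I\,\e^{-\kappa(U_J-U_R)}}\asymp2^{-j(\zeta(q+\kappa)-\zeta(q))}\av{\E^q(I,J)\,\E^{q+\kappa}(J,R)}\le K\,2^{-j\alpha\kappa+Kj\kappa^2}~.
\end{align*}
Take $\kappa=\pm\kappa_0(1+j)^{-1/2}$. Markov's inequality yields
\begin{align*}
{\textstyle\Pr_I}(\Omega_I^c)\le K\sum_{j\ge0}\e^{-\kappa_0M(1+j)^{1/4}}=:\epsilon'_M~,
\end{align*}
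which tends to zero as $M\to\infty$. Let $w_I$ equal $p_I\E_I$ on $\Omega_0\cap\Omega_I$ and zero otherwise, and put $S^*_{m,n}=\sum_Iw_I$. Then
\begin{align}\label{eTrunc}
\av{|S_{m,n}-S^*_{m,n}|}\le\epsilon_m+\epsilon'_M~.
\end{align}

\emph{Energy.} Let $H$ be the smallest interval containing $I$ and $I'$, and suppose that $2^{-j-1}<|H|/|J_0|\le2^{-j}$. By Lemma \ref{lExp},
\begin{align*}
\E_I\E_{I'}\asymp\E^q(H,R)\cdot\bigl\{\E^q(I,H)\,\E^q(I',H)\,\E^q(H,R)\bigr\}~.
\end{align*}
Either $H=I$ and $j=n$, or $I_{j+1}^\pm\subset H\subset I_j^\pm$ for one choice of sign. On $\Omega_I$ the first factor is therefore at most $K2^{jf(\alpha)}\exp(|q|M(2+j)^{3/4})$, by \eqref{eLegendre} and \eqref{eGood}. On $\Omega_0$ the martingales $N_I-N_H$, $N_{I'}-N_H$ and $N_H-N_R$ have mutual brackets of bounded rate, again by \eqref{eBracket}. The product rule thus applies to the expression in braces. By \eqref{eFrostman}, the pairs with a given $j$ have $\sum p_Ip_{I'}\le3\cdot2^{-j\gamma}$. It follows that the energy
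\begin{align*}
{\cal I}_{m,n}=\sum_{I,I'}w_Iw_{I'}\bigl(|J_0|/|H|\bigr)^\beta\ge(S^*_{m,n})^2
\end{align*}
satisfies
\begin{align}\label{eEnergy}
\av{{\cal I}_{m,n}}\le K\sum_{j\ge0}2^{-j(\gamma-f(\alpha)-\beta)}\,\e^{|q|M(2+j)^{3/4}}=:K_M<\infty~.
\end{align}

Suppose that for some positive integers $m$, $M$ and $L$ the inequalities
\begin{align}\label{eSuccess}
S^*_{m,n}\ge1/L~,\qquad{\cal I}_{m,n}\le L
\end{align}
hold for infinitely many $n$. Place each non-zero mass $w_I$ at a point of $I$ in the support of $\mu$. Along a subsequence these measures converge weakly to a non-zero measure $\nu$ with $\iint|x-y|^{-\beta}\,d\nu\,d\nu<\infty$. Let $x$ be in the support of $\nu$. By continuity, the inequality in \eqref{eGood} holds for every $j$ and both intervals of length $2^{-j}|J_0|$ with endpoint $x$. Since $\phi_\tau$ is monotone, $x\in E_\alpha$. Thus $A\cap E_\alpha$ carries a measure of finite $\beta$-energy, and its dimension is at least $\beta$ \cite{Mat}.

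\emph{Probability one.} Let ${\cal N}$ be the event that no such $m$, $M$ and $L$ exist. We must show that $\Pr({\cal N})=0$. For fixed $m$ and $M$, \eqref{eEnergy} gives
\begin{align*}
\limsup_{n\to\infty}\Pr\bigl({\cal N}\cap\{S^*_{m,n}\ge1/L\}\bigr)\le K_M/L\qquad\text{for every }L~.
\end{align*}
So $S^*_{m,n}1_{\cal N}\to0$ in probability. Being bounded in $L^2$, it also tends to zero in $L^1$. By \eqref{eTrunc}, with $M$ arbitrarily large, we can choose $n(m)$ so that $S_m=S_{m,n(m)}$ satisfies
\begin{align}\label{eNull}
\av{S_m1_{\cal N}}\to0\qquad(m\to\infty)~.
\end{align}
By \eqref{eTrunc} and \eqref{eEnergy}, the sequence $S_m$ is uniformly integrable, and hence relatively weakly compact in $L^1$. We show that its only limit point is the constant $1$.

Let $\Theta=\int_0^\tau\!\int g(x,s)\,V(x,ds)\,dx$, with $g$ smooth and of compact support. This is the final value of a martingale with deterministic bracket. Its bracket with $V(y,\cdot)$ has the rate $b(y,s)=\int C(y-x)g(x,s)\,dx$, which has bounded derivatives of all orders. Its bracket with $N_I$ has as rate the mean of $\partial_yb$ over $\phi_s(I)$, divided by $1+\ell_I$. Consequently
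\begin{align*}
\bigl|d[\Theta,N_I-N_R]\bigr|\le K\min(1,\ell_R)\,ds~.
\end{align*}
By the theorems of Girsanov and L\'evy, $\Theta-\int q_s\,d[\Theta,N_I-N_R]$ has the original law of $\Theta$ under $\Pr_I$. The subtracted term tends to zero by \eqref{eSmall}. Averaging over $I$ with the weights $p_I$, we obtain $\av{S_m\e^{i\Theta}}\to\av{\e^{i\Theta}}$.

The variables $\Theta$ form a linear space and generate the $\sigma$-field of $V$ up to time $\tau$. By uniqueness of the Fourier transform, every weak limit point of $S_m$ equals $1$. Thus $\av{S_m1_{\cal N}}\to\Pr({\cal N})$, and \eqref{eNull} gives $\Pr({\cal N})=0$.

\begin{proof}[Proof of Theorem \ref{tLine}]
Letting $\beta\to\delta-f(\alpha)$ along a sequence completes (a).

In (b) we may assume $\delta>0$, in view of \eqref{eKPZ}. Take $q=\zeta^{-1}(\delta)>0$ and $\alpha=\zeta'(q)$. By (a) and \eqref{eLegendre}, $\dim(A\cap E_\alpha)=q\alpha$. For each $\eta>0$, the set $E_\alpha$ is a countable union of sets on which $|\phi_\tau(x)-\phi_\tau(y)|\ge|x-y|^{\alpha+\eta}$. Hence $\dim\phi_\tau(A)\ge q\alpha/(\alpha+\eta)$, which matches \eqref{eKPZ} as $\eta\to0$.

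Finally, apply (a) to all rational intervals and all rational $\alpha\in(h,a)$. Each of these sets $E_\alpha$ is dense, which proves the second half of (c).
\end{proof}

\head{Conclusions}\label{sConclusions}
Under (A) and (B), a critical random warp changes the dimension of a measure by a deterministic law. The law depends on the velocity field only through the Lyapunov exponents of the product \eqref{eProduct}. For image analysis, \eqref{eVolume} shows the price of treating all small scales alike: the warps remain invertible, but they carry almost all volume onto a set of dimension less than $d$.

For $d\ge2$, Theorem \ref{tMain} and Frostman's lemma give $\dim\phi_\tau(A)\ge D_\tau(\dim A)$ almost surely for each fixed Borel set $A$. Theorem \ref{tLine}(b) shows that this inequality can be strict for $d=1$, because exceptional points contribute. We have not determined the dimension of the image of a set, or the optimal H\"older exponent, for $d\ge2$.

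\head{Appendix}\label{sAppendix}
We first check the examples. For \eqref{eExample},
\begin{align*}
-\partial_k\partial_lC_{ij}=\delta_{ij}\int_0^1\Bigl(\frac{\delta_{kl}}{2s}-\frac{z_kz_l}{4s^2}\Bigr)\e^{-|z|^2/4s}\,ds=\delta_{ij}\delta_{kl}\log\frac1{|z|}+O(1)~,
\end{align*}
so $X$ has independent standard entries.

Malliavin's field, lifted from the circle to the line and with a suitable unit of time, has $C(z)=\sum_{n\ge2}\cos(nz)/(n^3-n)$. Here $-C''$ differs from $\sum_{n\ge1}\cos(nz)/n=-\log|2\sin(z/2)|$ by an absolutely convergent series. Hence (A) holds with $\av{X^2}=1$.

A critical Kraichnan field has spectral density $(1+|\xi|^2)^{-1-d/2}P(\xi)$. The matrix $P$ is a non-zero combination, with non-negative coefficients, of the projections along and orthogonal to $\xi$. Up to an integrable remainder, $\xi_k\xi_l$ times this density is homogeneous of degree $-d$ for $|\xi|\ge1$. Its spherical mean produces the logarithm in \eqref{eLog}, while the part of mean zero has a bounded Fourier transform, continuous away from the origin. Thus $\av{X_{ik}X_{jl}}$ is a positive multiple of the spherical mean of $\xi_k\xi_lP_{ij}(\xi)$, and (B) follows.

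We finally recall the construction of the flow, which follows ref.\,\cite{FZ2}. The coefficients of \eqref{eFlow} are bounded in $\ell^2$. By \eqref{eModulus}, their squared modulus of continuity is at most $\omega(|z|^2)$, with $\omega$ concave and $\int_0dr/\omega(r)=\infty$. This gives a pathwise unique strong solution for each starting point \cite{Yam}. Lemma \ref{lPair} involves only two such solutions. Together with Burkholder's inequality it gives, for a large $p$ and a small $t_0$,
\begin{align*}
\av{|\phi_t(x)-\phi_{t'}(y)|^p}\le K\bigl(|x-y|^{p-1}+|t-t'|^{p/2}\bigr)\qquad(t,t'\le t_0,\ |x-y|\le1)~.
\end{align*}
Kolmogorov's criterion provides a jointly continuous version. By the negative moments in Lemma \ref{lPair} and H\"older's inequality, the criterion also applies to $|\phi_t(x)-\phi_t(y)|^{-1}$ on compact sets with $x\ne y$, after decreasing $t_0$. All the maps $\phi_t$ with $t\le t_0$ are therefore injective.

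The supremum of $|\phi_t(x)-x|$ over $t\le t_0$ and a unit cube has a finite $p$th moment, which is the same for all cubes. By Borel--Cantelli, $\phi_t(x)-x=o(|x|)$ at infinity. The image of $\phi_t$ is thus closed, and it is open by invariance of domain. Hence $\phi_t$ is a homeomorphism of $\R^d$. Composition over successive time intervals of length $t_0$ extends the flow to all times.

\begin{thebibliography}{99}

\bibitem{JLJN} A. D. Jackson, B. Lautrup, P. Johansen, and M. Nielsen, {\em Products of random matrices}, Phys.\ Rev.\ E {\bf 66} (2002) 066124.

\bibitem{Warps} M. Nielsen, P. Johansen, A. D. Jackson, B. Lautrup, and S. Hauberg, J.\ Math.\ Imaging Vision {\bf 31} (2008) 221.

\bibitem{BH} P. Baxendale and T. E. Harris, Ann.\ Probab.\ {\bf 14} (1986) 1155.

\bibitem{LJ} Y. Le Jan, Z.\ Wahrsch.\ Verw.\ Gebiete {\bf 70} (1985) 609.

\bibitem{Mal} P. Malliavin, C.\ R.\ Acad.\ Sci.\ Paris S\'er.\ I {\bf 329} (1999) 325.

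\bibitem{AR} H. Airault and J. Ren, J.\ Funct.\ Anal.\ {\bf 196} (2002) 395.

\bibitem{Fang} S. Fang, J.\ Funct.\ Anal.\ {\bf 196} (2002) 162.

\bibitem{FZ} S. Fang and T. Zhang, J.\ Math.\ Pures Appl.\ {\bf 85} (2006) 580.

\bibitem{Luo} D. Luo, Stochastic Process.\ Appl.\ {\bf 118} (2008) 1463.

\bibitem{BG} M. Bagnara and F. Grotto, {\em Dynamics of Sobolev regularity in the critical Kraichnan model with log-Lipschitz transport}, arXiv:2612.46983.

\bibitem{FK} H. Furstenberg and H. Kesten, Ann.\ Math.\ Statist.\ {\bf 31} (1960) 457.

\bibitem{New} C. M. Newman, Comm.\ Math.\ Phys.\ {\bf 103} (1986) 121.

\bibitem{KY} J. L. Kaplan and J. A. Yorke, Lecture Notes in Math.\ {\bf 730} (1979) 204.

\bibitem{LY} F. Ledrappier and L.-S. Young, Comm.\ Math.\ Phys.\ {\bf 117} (1988) 529.

\bibitem{BS} I. Benjamini and O. Schramm, Comm.\ Math.\ Phys.\ {\bf 289} (2009) 653.

\bibitem{Fal} K. J. Falconer, Math.\ Proc.\ Cambridge Philos.\ Soc.\ {\bf 103} (1988) 339.

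\bibitem{Kah} J.-P. Kahane, Ann.\ Sci.\ Math.\ Qu\'ebec {\bf 9} (1985) 105.

\bibitem{Ber} N. Berestycki, Electron.\ Commun.\ Probab.\ {\bf 22} (2017), no.\ 27.

\bibitem{Mat} P. Mattila, {\em Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995, chapter 8.

\bibitem{FZ2} S. Fang and T. Zhang, {\em Stochastic differential equations with non-Lipschitz coefficients: II. Dependence with respect to initial values}, arXiv:math/0311034.

\bibitem{Yam} T. Yamada, J.\ Math.\ Kyoto Univ.\ {\bf 21} (1981) 501.

\end{thebibliography}
\end{document}
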